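\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The last-iterate rate of an explicit extragradient algorithm\\ for equilibrium problems on Hadamard manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The explicit extragradient algorithm chooses its stepsizes by a test with a tolerance $\mu\in(0,1)$. We show that, for monotone equilibrium problems, this tolerance affects the exponent in the worst-case rate of the last iterate. On every Hadamard manifold the residual is $O(n^{-(1-\mu)/2})$, with a constant independent of curvature and dimension. Conversely, already in Euclidean spaces, the best dimension-free exponent is at most $\min\{\frac12-c\mu,\,C_0\sqrt{1-\mu}\}$, where $c,C_0>0$ are absolute constants. It is therefore always smaller than the classical exponent $\frac12$, and it tends to zero as $\mu\to1$. The rate $n^{-1/2}$ is recovered if the initial stepsize is small, or if one further test, made at a geodesic midpoint, is added to the rule.
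\end{abstract}

\section{Introduction}

Given a closed convex set $C$ and a bifunction $f:C\times C\to\mathbb R$ vanishing on the diagonal, the equilibrium problem \cite{BO} asks for a point $p\in C$ with
\begin{equation}\label{EP}
f(p,y)\ge0,\qquad\forall y\in C.\tag{EP}
\end{equation}
We write $EP(f,C)$ for the set of such points. The choice $f(x,y)=\ip{Ax}{y-x}$ gives a variational inequality. On Hadamard manifolds the problem was introduced by Colao et al.\ \cite{CLMM}.

The extragradient method \cite{Kor} needs a stepsize that is small in terms of a Lipschitz constant. In 2019, Hieu, Quy and Vy \cite{HQV} replaced this requirement, in Hilbert spaces, by the update
\begin{equation}\label{rule}
\lambda_{n+1}=\min\left\{\lambda_n,\ \frac{\mu\,(d^2(x_n,y_n)+d^2(y_n,x_{n+1}))}{2[f(x_n,x_{n+1})-f(x_n,y_n)-f(y_n,x_{n+1})]_+}\right\}.
\end{equation}
Here $y_n$ is the predictor, and $\lambda_0>0$ and $\mu\in(0,1)$ are arbitrary. Fan, Tan and Li \cite{FTL} carried the algorithm over to Hadamard manifolds. They proved convergence for pseudomonotone bifunctions and $R$-linear convergence for strongly pseudomonotone ones. In their experiment, on a strongly monotone example, they followed the residual
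\[
\eps_n=d(x_n,y_n)
\]
and observed that its rate of decay did not depend on $\lambda_0$ or $\mu$. We ask whether the same is true of the worst-case rate when $f$ is only monotone.

The results known for other stepsizes suggest the rate $n^{-1/2}$. For Euclidean variational inequalities and a small constant stepsize, this rate was proved by Golowich et al.\ \cite{GPDO} under an extra smoothness assumption, together with a matching lower bound. Gorbunov, Loizou and Gidel \cite{GLG} removed the extra assumption, and Cai, Oikonomou and Zheng \cite{COZ} allowed constraints. Composite problems are treated in \cite{TD,ULG}. Recently, Shen and K{\i}l{\i}n\c{c}-Karzan \cite{SK} and Chu, Liu and Huang \cite{CLH} obtained last-iterate rates for variational inequalities with adaptive rules of their own. On manifolds, Hu et al.\ \cite{Hu} proved the rate $n^{-1/2}$ for monotone vector fields, with a stepsize that depends on curvature bounds. Other extragradient schemes for \eqref{EP} on Hadamard manifolds appear in \cite{SGR}.

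Rule \eqref{rule} amounts to a relative error criterion of the kind introduced by Solodov and Svaiter \cite{SS}. For such criteria the standard estimates concern the best or the averaged iterate \cite{MS}. We know of no last-iterate rate for \eqref{rule} under monotonicity alone, even in Euclidean space.

To state our result, let $\gamma$ be the Lipschitz-type constant of $f$. Let $\alpha(\mu)$ be the supremum of the numbers $\alpha$ for which an estimate
\begin{equation}\label{alpha}
\eps_n\le K(\alpha,\mu,\lambda_0\gamma)\,d(x_0,p)\,n^{-\alpha},\qquad n\ge1,\quad p\in EP(f,C),
\end{equation}
holds on all Hadamard manifolds, for all problems satisfying (C1)--(C4) below. We prove that
\begin{equation}\label{main}
\frac{1-\mu}{2}\ \le\ \alpha(\mu)\ \le\ \min\Big\{\frac12-\frac{\mu}{5000},\ C_0\sqrt{1-\mu}\Big\},
\end{equation}
where $C_0$ is an absolute constant. Thus there is always a polynomial rate, but its exponent falls short of $\frac12$ by an amount of exact order $\mu$. The initial stepsize matters as well: if $4\lambda_0\gamma\le1$, then $\eps_n\le3d(x_0,p)/\sqrt n$ for every $\mu$. Finally, three more values of $f$ per iteration give $\eps_n=o(n^{-1/2})$ without knowledge of $\gamma$.

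Section 2 collects the tools. The lower estimate in \eqref{main} is proved in Section 3 and the upper estimates in Section 4. Section 5 deals with the rate $n^{-1/2}$, and Section 6 lists what remains open.

\section{Preliminaries}

Our convergence proofs use only distances. We therefore let $\mathcal M$ be a Hadamard space, that is, a complete CAT(0) space. This covers both Hadamard manifolds and Hilbert spaces. The set $C\subset\mathcal M$ is nonempty, closed and convex. We write $(1-t)x\oplus ty$ for the point of the geodesic $[x,y]$ at distance $t\,d(x,y)$ from $x$.

\begin{lemma}[\cite{Bac,Stu}]\label{basic}
Let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous.
\begin{enumerate}
\item[(i)] For $x\in C$ and $\lambda>0$, the function $\varphi+\frac1{2\lambda}d^2(x,\cdot)$ has bounded sublevel sets and a unique minimizer $v\in C$. For all $w\in C$,
\begin{equation}\label{prox}
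2\lambda(\varphi(w)-\varphi(v))\ge d^2(x,v)+d^2(v,w)-d^2(x,w)\ge-2d(x,v)\,d(v,w).
\end{equation}
\item[(ii)] For all $x,y,z,w\in\mathcal M$,
\begin{equation}\label{quad}
d^2(x,z)+d^2(y,w)\le d^2(x,w)+d^2(y,z)+2d(x,y)\,d(z,w).
\end{equation}
\item[(iii)] The barycenter $z\in C$ of points $w_j\in C$ with probability weights $t_j$ satisfies $\varphi(z)\le\sum_jt_j\varphi(w_j)$.
\item[(iv)] A family of bounded closed convex sets with the finite intersection property has a common point.
\end{enumerate}
\end{lemma}

\begin{lemma}[Kirszbraun--Valentine \cite{Val}]\label{kirs}
A nonexpansive map from a subset of a Hilbert space into that space extends to a nonexpansive map of the whole space.
\end{lemma}

Put $\Delta(x,y,z)=f(x,z)-f(x,y)-f(y,z)$. We work under the following hypotheses.
\begin{enumerate}
\item[(C1)] $f(x,x)=0$ and $f(x,y)+f(y,x)\le0$ for all $x,y\in C$.
\item[(C2)] $\Delta(x,y,z)\le\gamma\,(d^2(x,y)+d^2(y,z))$ for some $\gamma>0$ and all $x,y,z\in C$.
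\item[(C3)] Each function $f(x,\cdot)$ is convex and lower semicontinuous.
\item[(C4)] Each function $f(\cdot,y)$ is upper semicontinuous.
\end{enumerate}

The resolvent in the next lemma was studied by Kimura and Kishi \cite{KK}. We include the usual Minty argument, which needs no further condition on $\mathcal M$.

\begin{lemma}\label{res}
Assume (C1), (C3) and (C4). For $x\in C$ and $\lambda>0$ there is a point $z=J_\lambda x\in C$ such that, for all $w\in C$,
\begin{equation}\label{resineq}
2\lambda f(z,w)\ge d^2(x,z)+d^2(z,w)-d^2(x,w)\ge-2d(x,z)\,d(z,w).
\end{equation}
\end{lemma}

\begin{proof}
The bifunction $g(v,w)=2\lambda f(v,w)+d^2(x,w)-d^2(x,v)$ satisfies (C1), (C3) and (C4). The sets $C_w=\{z\in C:g(w,z)\le0\}$ are bounded, closed and convex.

Take $w_1,\dots,w_k\in C$. By (C1), $\sum_{i,j}t_it_jg(w_i,w_j)\le0$ for every probability vector $t$. The minimax theorem then gives a probability vector $t$ with $\sum_jt_jg(w_i,w_j)\le0$ for every $i$. The corresponding barycenter lies in every $C_{w_i}$. By Lemma \ref{basic}(iv), some $z$ lies in all the sets $C_w$.

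For $w_s=(1-s)z\oplus sw$ we now have
\[
0=g(w_s,w_s)\le(1-s)g(w_s,z)+s\,g(w_s,w)\le s\,g(w_s,w).
\]
Letting $s\downarrow0$ in $g(w_s,w)\ge0$ gives $g(z,w)\ge0$. So $z$ minimizes $f(z,\cdot)+\frac1{2\lambda}d^2(x,\cdot)$, and \eqref{prox} applies.
\end{proof}

\section{The rate of the explicit extragradient algorithm}

In this section we assume (C1)--(C4) and fix $p\in EP(f,C)$. Set
\[
\Theta(x,y,z)=\frac{\mu\,(d^2(x,y)+d^2(y,z))}{2\Delta(x,y,z)}\quad\text{if }\Delta(x,y,z)>0,
\]
and $\Theta(x,y,z)=+\infty$ otherwise.

\begin{algorithm}[\cite{HQV,FTL}]\label{alg1}
Start from $x_0\in C$, $\lambda_0>0$ and $\mu\in(0,1)$. For $n\ge0$ let
\begin{gather*}
y_n=\argmin_{y\in C}\Big\{f(x_n,y)+\frac{d^2(x_n,y)}{2\lambda_n}\Big\},\qquad
x_{n+1}=\argmin_{y\in C}\Big\{f(y_n,y)+\frac{d^2(x_n,y)}{2\lambda_n}\Big\},\\
\lambda_{n+1}=\min\{\lambda_n,\Theta(x_n,y_n,x_{n+1})\}.
\end{gather*}
\end{algorithm}

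If $y_n=x_n$, then $x_n$ solves \eqref{EP} and the sequence stays there. We write
\[
\eps_n=d(x_n,y_n),\qquad e_n=d(y_n,x_{n+1}),\qquad b_n=\eps_n^2+e_n^2,\qquad\rho_n=\lambda_n/\lambda_{n+1}\ge1.
\]
By (C2) we have $\Theta\ge\mu/(2\gamma)$, so
\begin{equation}\label{rho}
\prod_{n\ge0}\rho_n\le\max\{1,2\lambda_0\gamma/\mu\}.
\end{equation}
The letter $K$ denotes constants that depend only on $\mu$ and $\lambda_0\gamma$. The first lemma is the basic inequality of \cite{HQV,FTL}.

\begin{lemma}\label{evi}
Let $\mu_n=\min\{\mu\rho_n,2\lambda_0\gamma\}$. For all $w\in C$,
\[
d^2(x_{n+1},w)\le d^2(x_n,w)-(1-\mu_n)b_n+2\lambda_nf(y_n,w).
\]
\end{lemma}

\begin{proof}
By \eqref{prox},
\begin{align}
2\lambda_n(f(x_n,x_{n+1})-f(x_n,y_n))&\ge b_n-d^2(x_n,x_{n+1}),\label{opt1}\\
2\lambda_n(f(y_n,w)-f(y_n,x_{n+1}))&\ge d^2(x_n,x_{n+1})+d^2(x_{n+1},w)-d^2(x_n,w).\label{opt2}
\end{align}
Add these inequalities. The stepsize rule and (C2) give $2\lambda_n\Delta(x_n,y_n,x_{n+1})\le\mu_nb_n$, and the claim follows.
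\end{proof}

The next estimate is cruder, but it remains useful when $\mu_n\ge1$.

\begin{lemma}\label{stab}
Let $z\in C$ and $\sigma\ge0$ satisfy $\lambda_nf(z,w)\ge-\sigma d(z,w)$ for all $w\in C$. Then
\[
d(y_n,z)+d(x_{n+1},z)\le K\,(d(x_n,z)+\sigma).
\]
\end{lemma}

\begin{proof}
For $u\in C$, let $v$ minimize $f(u,\cdot)+\frac1{2\lambda_n}d^2(x_n,\cdot)$ on $C$. Put $D=d(v,z)$, $r=d(u,z)$, $t=1/(1+8\lambda_0\gamma)$ and $v_t=(1-t)z\oplus tv$. Using (C3), (C1) and (C2) in turn, we get
\begin{align*}
t\,(f(u,v)-f(u,z))&\ge f(u,v_t)+f(z,u)\ge f(z,v_t)-\gamma\,(r^2+(r+tD)^2)\\
&\ge-\sigma tD/\lambda_n-\gamma\,(3r^2+2t^2D^2).
\end{align*}
Together with \eqref{prox} at $w=z$, this gives
\[
D^2\le d^2(x_n,z)+2\sigma D+6\lambda_0\gamma r^2/t+D^2/2.
\]
Hence $D\le K(d(x_n,z)+\sigma+r)$. Apply this with $u=x_n$ and then with $u=y_n$.
\end{proof}

We now compare $\{x_n\}$ with a sequence of exact resolvent steps, which starts at the solution and is gradually pulled towards the iterates. Moving comparison points were used by Zamani and Glineur \cite{ZG} for the last iterate of the subgradient method. Here the resolvent is what keeps the comparison point close to being a solution.

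\begin{theorem}\label{upper}
For every $\lambda_0>0$ and $\mu\in(0,1)$, Algorithm \ref{alg1} satisfies
\[
\eps_N\le K\,d(x_0,p)\,N^{-(1-\mu)/2},\qquad N\ge1.
\]
\end{theorem}

\begin{proof}
Fix $N$ and put
\[
\nu=\frac{\mu}{1-\mu},\qquad T_n=\frac{N-n+1}{1-\mu},\qquad\tau_n=\frac1{T_n}\qquad(0\le n\le N).
\]
Let $z_0=p$ and $\sigma_0=0$. For $n<N$ define
\[
w_n=(1-\tau_n)z_n\oplus\tau_nx_n,\qquad z_{n+1}=J_{\lambda_n}w_n,\qquad\sigma_{n+1}=d(w_n,z_{n+1}).
\]
Write $r_n=d(x_n,z_n)$. Since $p$ is a solution and the stepsizes do not increase, \eqref{resineq} gives
\begin{equation}\label{slope}
\lambda_nf(z_n,w)\ge-\sigma_nd(z_n,w),\qquad w\in C,\quad0\le n\le N.
\end{equation}

We first estimate $\sigma_{n+1}$. With $D=d(z_n,z_{n+1})$, (C1), \eqref{resineq} and \eqref{slope} yield
\[
0\ge2\lambda_n(f(z_{n+1},z_n)+f(z_n,z_{n+1}))\ge\sigma_{n+1}^2+D^2-\tau_n^2r_n^2-2\sigma_nD.
\]
Therefore
\begin{equation}\label{sigma}
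\sigma_{n+1}^2\le\sigma_n^2+\tau_n^2r_n^2.
\end{equation}

Next we claim that, for some $k\ge0$ depending only on $\mu$ and $\lambda_0\gamma$,
\begin{equation}\label{r}
r_{n+1}^2\le\rho_n^k\,\big[(1-\tau_n)^2r_n^2+\nu\sigma_{n+1}^2\big].
\end{equation}
Suppose first that $\mu\rho_n\le(1+\mu)/2$. Combine Lemma \ref{evi} at $w=z_{n+1}$ with (C1) and with \eqref{resineq} at $w=y_n$. Then use \eqref{quad} and maximize over $\eps_n$:
\begin{align*}
r_{n+1}^2&\le d^2(x_n,z_{n+1})+d^2(y_n,w_n)-d^2(y_n,z_{n+1})-\sigma_{n+1}^2-(1-\mu\rho_n)\eps_n^2\\
&\le d^2(x_n,w_n)+2\eps_n\sigma_{n+1}-\sigma_{n+1}^2-(1-\mu\rho_n)\eps_n^2\\
&\le(1-\tau_n)^2r_n^2+\frac{\mu\rho_n}{1-\mu\rho_n}\,\sigma_{n+1}^2.
\end{align*}
This proves \eqref{r} in the present case, because Bernoulli's inequality gives
\[
\frac{\mu\rho_n}{1-\mu\rho_n}=\nu\Big(1+\frac{\rho_n-1}{1-\mu\rho_n}\Big)\le\nu\rho_n^{2/(1-\mu)}.
\]
In the remaining case, $\rho_n>(1+\mu)/(2\mu)>1$. By \eqref{resineq}, Lemma \ref{stab} applies to $z_{n+1}$ and $\sigma_{n+1}$, and it gives $r_{n+1}\le K((1-\tau_n)r_n+2\sigma_{n+1})$. So \eqref{r} again holds if $k$ is large enough.

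Let $\mathcal E_n=\sigma_n^2+r_n^2/T_n$. Since $T_{n+1}+\nu=T_n-1$, inequalities \eqref{r} and \eqref{sigma} imply
\[
\rho_n^{-k}\mathcal E_{n+1}\le\frac{T_n-1}{T_{n+1}}\Big(\sigma_{n+1}^2+\frac{T_n-1}{T_n^2}\,r_n^2\Big)\le\frac{T_n-1}{T_{n+1}}\,\mathcal E_n=\Big(1+\frac{\mu}{N-n}\Big)\mathcal E_n.
\]
We have $\prod_{j=1}^N(1+\mu/j)\le eN^\mu$ and $\mathcal E_0\le d^2(x_0,p)/N$. In view of \eqref{rho},
\[
\mathcal E_N\le KN^{\mu-1}d^2(x_0,p).
\]
Finally, \eqref{slope} and Lemma \ref{stab} give $\eps_N\le r_N+d(y_N,z_N)\le K(r_N+\sigma_N)$. As $T_N=1/(1-\mu)$, it follows that $\eps_N^2\le K\mathcal E_N$.
\end{proof}

\section{The dependence of the rate on the tolerance}

We now show that a loss in the exponent really occurs. All the examples are unconstrained variational inequalities. If $A$ is monotone and $L$-Lipschitz on a Hilbert space, then $f(x,y)=\ip{Ax}{y-x}$ satisfies (C1)--(C4) with $\gamma=L/2$. When $\lambda_n=1$, Algorithm \ref{alg1} reads
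\[
y_n=x_n-Ax_n,\qquad x_{n+1}=x_n-Ay_n,
\]
and $\Delta(x_n,y_n,x_{n+1})=e_n^2$. Hence the stepsize is left unchanged exactly when
\begin{equation}\label{test}
e_n\le\theta\eps_n,\qquad\text{where }\theta^2=\frac{\mu}{2-\mu}.
\end{equation}

We prescribe the iterates and then extend the operator, as is customary in worst-case analysis \cite{RTBG}. The next lemma shows that the prescribed data need only be approximately monotone. We add coordinates in which the stepsize $1$ is too long. They are too small to be detected by \eqref{test}, but they supply the missing monotonicity for every pair of iterates.

\begin{lemma}\label{real}
Let $H$ be a real Hilbert space and $N\le\infty$. Let $X_n\in H$ and $h_n>0$ be given for $0\le n\le N+1$, and $Y_n\in H$ for $0\le n\le N$. Put $U_n=X_n-Y_n$ and $V_n=X_n-X_{n+1}$. Suppose that, for indices $n\le N$:
\begin{enumerate}
\item[(a)] $\frac12\le h_{n+1}/h_n\le2$ and $\|U_n\|^2,\|V_n\|^2\le Bh_n$;
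\item[(b)] any two triples $(P,Q,h)$ and $(\tilde P,\tilde Q,\tilde h)$ from the list consisting of $(0,0,0)$, all $(X_n,U_n,h_n)$ and all $(Y_n,V_n,h_n)$ satisfy
\[
\ip{Q-\tilde Q}{P-\tilde P}\ge-(h+\tilde h)/6;
\]
\item[(c)] $\|U_n-V_n\|^2+8h_n\le\theta^2\|U_n\|^2$.
\end{enumerate}
Then there are a Hilbert space, a monotone $12(B+3)$-Lipschitz operator $A$ on it with $A0=0$, and a point $x_0$ with $\|x_0\|^2=\|X_0\|^2+h_0$, for which Algorithm \ref{alg1} with $\lambda_0=1$ satisfies $\lambda_n=1$ and $\eps_n\ge\|U_n\|$ for all $n\le N$. The space is finite dimensional if $N<\infty$.
\end{lemma}

\begin{proof}
Take pairwise orthogonal $\xi_n\in\ell^2$ with $\|\xi_n\|^2=h_n$. In $H\oplus\ell^2$ define $A0=0$ and
\[
x_n=(X_n,\xi_n),\quad y_n=(Y_n,-\xi_{n+1}),\quad Ax_n=(U_n,\xi_n+\xi_{n+1}),\quad Ay_n=(V_n,\xi_n-\xi_{n+1}).
\]
The points $0,x_n,y_n$ are all distinct, and $y_n=x_n-Ax_n$, $x_{n+1}=x_n-Ay_n$.

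Let $z\ne\tilde z$ be two of these points, with weights $h,\tilde h$ as in (b). The contribution of the $\ell^2$ components to $\ip{Az-A\tilde z}{z-\tilde z}$ is as follows:
\[
\begin{array}{ll@{\qquad\quad}ll}
(x_n,x_m),\ |n-m|\ge2: & h_n+h_m, & (x_n,x_{n+1}): & h_n,\\
(x_n,y_m),\ n\ne m: & \ge h_n+h_{m+1}, & (x_n,y_n): & 2h_{n+1},\\
(y_n,y_m),\ n\ne m: & \ge h_{n+1}+h_{m+1}, & (x_n,0),\ (y_n,0): & h_n,\ h_{n+1}.
\end{array}
\]
By (a), it is at least $(h+\tilde h)/3$ in every case. So (b) gives $\ip{Az-A\tilde z}{z-\tilde z}\ge(h+\tilde h)/6$. Also $\|Az\|^2\le(B+3)h$. With $L=12(B+3)$ we obtain
\[
\|Az-A\tilde z\|^2\le2(B+3)(h+\tilde h)\le L\,\ip{Az-A\tilde z}{z-\tilde z}.
\]
This says that $I-\frac2LA$ is nonexpansive on our set of points. By Lemma \ref{kirs} it extends to a nonexpansive map of the closed span of the $x_n$ and $y_n$. The corresponding extension of $A$ is monotone and $L$-Lipschitz.

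Finally, $\eps_n=\|Ax_n\|\ge\|U_n\|$ and $e_n^2=\|U_n-V_n\|^2+4h_{n+1}$. So (a) and (c) imply \eqref{test}, and the algorithm generates the prescribed points.
\end{proof}

In the first example, faster and faster rotations are switched on one after another. Each of them raises the squared residual by a proportion of order $\mu$.

\begin{theorem}\label{low1}
For every $\mu\in(0,1)$ there are a monotone Lipschitz operator $A$ on $\ell^2$ with $A0=0$ and a starting point for which Algorithm \ref{alg1} with $\lambda_0=1$ satisfies
\[
\limsup_{n\to\infty}\,n^{\frac12-\frac{\mu}{5000}}\,\eps_n=\infty.
\]
Moreover, $\alpha(\mu)\le\frac12-\frac\mu{5000}$.
\end{theorem}

\begin{proof}
Let $\delta=\mu/2500$ and choose an integer $j_0$ with $2^{-j_0}\le\delta$. Let $H$ be the space of square summable complex families indexed by the pairs $(k,j)$ with $j_0\le j\le k$, regarded as a real Hilbert space. Let $\Lambda$ multiply the coordinate $(k,j)$ by $\zeta_j=\mathrm i\,2^{-j/2}$. Then $\Lambda$ is skew and $\|\Lambda\|\le\sqrt\delta$. The number $q_j=1-\zeta_j+\zeta_j^2$ satisfies $1-2^{-j}\le|q_j|^2\le1$.

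Define amplitudes $a_{k,j}>0$ by
\[
a_{k,k}^2=2^{-k}k^{-2},\qquad a_{k,j}^2=\delta\sum_{i=j+1}^ka_{k,i}^2\quad(j_0\le j<k).
\]
Put $t_{k,j}=2^{k+1}-2^{j+1}$ and $\chi(s)=\min\{1,\max\{s,0\}\}$. Let $X_n$ have the coordinates
\[
X_n^{k,k}=a_{k,k}2^{k/2}q_k^{\,n},\qquad X_n^{k,j}=a_{k,j}2^{j/2}\,\chi\Big(\frac{n-t_{k,j}}{2^j}\Big)\,q_j^{\,n-t_{k,j}}\quad(j<k).
\]
Then $X_n\in H$, since $|X_n^{k,k}|\le1/k$ and only finitely many other coordinates are nonzero. Set $Y_n=X_n-\Lambda X_n$, so that $U_n=\Lambda X_n$. Let $s_n=\|U_n\|>0$ and $h_n=144\,\delta s_n^2$. Since $(1-2^{-i})^{2^{i+1}}\ge1/8$ for $i\ge j_0$, we have
\begin{equation}\label{on}
|U_n^{k,i}|^2\ge a_{k,i}^2/8\qquad\text{for }2^{k+1}-2^i\le n\le2^{k+1}.
\end{equation}

Write $V_n=\Lambda Y_n+W_n$, so that $W_n=(I-\Lambda+\Lambda^2)X_n-X_{n+1}$. The intervals $[t_{k,j},t_{k,j}+2^j)$ with $j<k$ are pairwise disjoint, and $W_n=0$ if $n$ lies in none of them. If $n$ lies in the interval with index $(k,j)$, then only that coordinate of $W_n$ is nonzero, and its modulus is at most $a_{k,j}2^{-j/2}$. For such $n$, \eqref{on} applies to all $i$ with $j<i\le k$, and it gives $a_{k,j}^2\le8\delta s_n^2$.

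The coordinate $(k,j)$ of every $X_m$ and $Y_m$ has modulus at most $\frac32a_{k,j}2^{j/2}$. Consequently, for all $n$ and all $P,\tilde P$ among $0$, the $X_m$ and the $Y_m$,
\[
|\ip{W_n}{P-\tilde P}|\le24\,\delta s_n^2=h_n/6,\qquad\|W_n\|\le\sqrt\delta\,s_n.
\]
As $\Lambda$ is skew, the first estimate proves (b). The second gives
\[
\|U_n-V_n\|=\|\Lambda U_n-W_n\|\le2\sqrt\delta\,s_n.
\]
So the left side of (c) is at most $1156\,\delta s_n^2\le\frac\mu2s_n^2\le\theta^2s_n^2$. Moreover $\|V_n\|\le2s_n$ and $|s_{n+1}-s_n|\le\|\Lambda V_n\|\le s_n/25$, so (a) holds with $B=1/(36\delta)$.

Apply Lemma \ref{real} with $N=\infty$. The resulting space is separable and infinite dimensional. For $n=2^{k+1}$, \eqref{on} gives
\[
\eps_n^2\ge\frac18\sum_{i=j_0}^ka_{k,i}^2=\frac18(1+\delta)^{k-j_0}\,2^{-k}k^{-2}.
\]
Since $1+\delta>2^\delta$, the product $n^{1-\delta}\eps_n^2$ tends to infinity along these indices. This proves the first assertion.

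Applying Lemma \ref{real} with $N=2^{k+1}$ instead, we get problems in Euclidean spaces with the same lower bound for $\eps_N$. Their Lipschitz bound and $\|x_0\|$ do not depend on $k$. This proves the second assertion.
\end{proof}

In the second example, a travelling wave becomes narrower while losing little of its norm.

\begin{theorem}\label{low2}
There is an absolute constant $C_0$ such that $\alpha(\mu)\le C_0\sqrt{1-\mu}$ for all $\mu\in(0,1)$.
\end{theorem}

\begin{proof}
\emph{Step 1: the profile.} Let $H=L^2(\mathbb R)$. Fix $\Gamma\in C_c^\infty((-1,1))$ with $\|\Gamma''\|=1$, and put $\phi=\Gamma'$ and $\phi_\tau=\phi(\cdot-\tau)$. For $\beta\in(0,1]$ and $R>0$ define
\[
M=\frac1{2\beta\|\phi\|^2},\qquad\Psi_0(t)=M\Big(t\phi(t)-\big(\beta+\tfrac12\big)\Gamma(t)\Big)-\tfrac12\phi'(t),\qquad\Psi=R\phi+\Psi_0.
\]
Integration by parts gives $\ip{\Psi}{\phi'}=\ip{\Psi_0}{\phi'}=M\beta\|\phi\|^2-\frac12=0$. Hence, with positive constants depending only on $\Gamma$,
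\[
|\ip{\Psi_0}{\phi-\phi_\tau}|\le\frac{C_1}\beta\min\{\tau^2,1\},\qquad\ip{\phi}{\phi-\phi_\tau}=\tfrac12\|\phi-\phi_\tau\|^2\ge c_1\min\{\tau^2,1\}.
\]
Choose $R=(C_1+1)/(c_1\beta)$. Then, for some $C_0$ depending only on $\Gamma$,
\begin{equation}\label{expose}
\ip{\Psi}{\phi-\phi_\tau}\ge\min\{\tau^2,1\}\quad(\tau\in\mathbb R),\qquad\|\Psi\|^2+1\le C_0^2/\beta^2.
\end{equation}
Taking $\tau=2$ shows that $\ip\Psi\phi\ge1$. We now fix $\beta=2C_0\sqrt{1-\mu}$. We may assume $\beta\le1$, since otherwise Theorem \ref{low1} gives the claim.

\emph{Step 2: the sequences.} Let $l_*$ be a large number, to be chosen independently of $N$. For $0\le n\le N+1$ define widths $l_n>0$ and centres $t_n$ by
\[
l_n^2=l_*^2+2M(N-n),\qquad t_0=0,\qquad t_{n+1}=t_n+1-R/l_n.
\]
Let $S_n$ be the isometry of $H$ given by $S_n\psi(t)=l_n^{-1/2}\psi((t-t_n)/l_n)$. Put
\[
g_n=l_n^{\beta+1}S_n\Gamma,\qquad X_n=g_n'=l_n^\beta S_n\phi,\qquad Y_n=g_n-g_{n+1},\qquad s_n=l_n^{\beta-1},\qquad h_n=s_n^2/32.
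\]
Then $V_n=Y_n'$ and $X_n'=s_nS_n\phi'$. In Steps 2 and 3, the symbol $O(\cdot)$ refers to the norm of $H$ when applied to functions. Its constants depend only on $\Gamma$ and $\beta$, once $l_*$ is large.

We have $l_{n+1}/l_n=1-Ml_n^{-2}+O(l_n^{-4})$ and $(t_{n+1}-t_n)/l_n=l_n^{-1}-Rl_n^{-2}$. Taylor's formula therefore gives
\[
g_{n+1}=l_n^{\beta+1}S_n\big[\Gamma-l_n^{-1}\phi+l_n^{-2}(\phi'+\Psi)+O(l_n^{-3})\big],\qquad
X_{n+1}=l_n^\beta S_n\big[\phi-l_n^{-1}\phi'+O(l_n^{-2})\big].
\]
With $E_n=U_n-X_n'$, it follows that
\begin{equation}\label{exp}
\begin{gathered}
U_n=s_nS_n[\phi'+\Psi+O(l_n^{-1})],\qquad V_n=s_nS_n[\phi'+O(l_n^{-1})],\\
E_n=s_nS_n[\Psi+O(l_n^{-1})].
\end{gathered}
\end{equation}
Thus (a) holds for large $l_*$, with $B$ independent of $N$. Since $\Psi\perp\phi'$,
\[
\|U_n-V_n\|^2+8h_n=s_n^2\big(\|\Psi\|^2+\tfrac14+O(l_n^{-1})\big),\qquad\|U_n\|^2=s_n^2\big(\|\Psi\|^2+1+O(l_n^{-1})\big).
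\]
By \eqref{expose}, $(1-\theta^2)(\|\Psi\|^2+1)\le2(1-\mu)C_0^2/\beta^2=\frac12$. So (c) also holds for large $l_*$.

\emph{Step 3: approximate monotonicity.} Differentiation is skew on $C_c^\infty(\mathbb R)$, and $U_n=X_n'+E_n$, $V_n=Y_n'$. To obtain (b) for large $l_*$, it is therefore enough to show that
\begin{equation}\label{goal}
\ip{E_n}{X_n-P}\ge-O(l_n^{-1})\,s_n^2\qquad\text{for }P\in\{0,X_m,Y_m\},\quad m,n\le N.
\end{equation}
Put $\tau=(t_m-t_n)/l_n$. For large $l_*$ we have $|m-n|\le2|t_m-t_n|$, and hence
\begin{equation}\label{ratio}
|l_m/l_n-1|\le2M|m-n|/l_n^2\le4M|\tau|/l_n\le|\tau|/10.
\end{equation}
The functions $X_m,Y_m,E_m$ vanish outside $[t_m-2l_m,t_m+2l_m]$. So if $|\tau|>6$, or if $P=0$, then $\ip{E_n}{P}=0$. In that case the left side of \eqref{goal} equals $s_n^2l_n(\ip\Psi\phi+O(l_n^{-1}))$, which is positive.

If $|\tau|\le6$, then \eqref{ratio} and \eqref{exp} give
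\[
X_m=l_n^\beta S_n[\phi_\tau+O(|\tau|/l_n)],\qquad U_m=s_nS_n[\phi'+\Psi+O(|\tau|+l_n^{-1})].
\]
Using \eqref{expose} and $\|\phi-\phi_\tau\|\le|\tau|$, we obtain
\[
\ip{E_n}{X_n-X_m}\ge s_n^2\big(l_n\tau^2/36-O(|\tau|)\big),\qquad\ip{E_n}{U_m}\ge-s_n^2\,O(|\tau|+l_n^{-1}).
\]
Now $X_n-Y_m=X_n-X_m+U_m$, and $l_n\tau^2/36-O(|\tau|)\ge-O(l_n^{-1})$. This proves \eqref{goal}.

\emph{Step 4: conclusion.} Fix $l_*$ so large that (a)--(c) hold and $\|U_n\|\ge s_n/2$. For every $N$, Lemma \ref{real} gives a Euclidean problem with solution $0$ and with a Lipschitz bound independent of $N$. It satisfies
\[
\eps_N\ge\tfrac12\,l_*^{\beta-1},\qquad\|x_0\|^2\le(\|\phi\|^2+1)(l_*^2+2MN)^\beta.
\]
Letting $N\to\infty$ in \eqref{alpha} shows that $\alpha(\mu)\le\beta/2=C_0\sqrt{1-\mu}$.
\end{proof}

Theorems \ref{upper}, \ref{low1} and \ref{low2} together give the main result.

\begin{corollary}
The estimates \eqref{main} hold. In particular, $0<\alpha(\mu)<\frac12$ for all $\mu\in(0,1)$, and
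\[
\lim_{\mu\to0}\alpha(\mu)=\tfrac12,\qquad\lim_{\mu\to1}\alpha(\mu)=0.
\]
\end{corollary}

\begin{remark}
In the examples, \eqref{test} reads $\|Ax_n-Ay_n\|\le\theta\|x_n-y_n\|$. They therefore apply unchanged to the extragradient method with the widely used rule
\[
\lambda_{n+1}=\min\Big\{\lambda_n,\ \theta\,\frac{\|x_n-y_n\|}{\|Ax_n-Ay_n\|}\Big\},\qquad\theta\in(0,1).
\]
\end{remark}

\section{Recovering the rate $n^{-1/2}$}

We return to a Hadamard space, assume (C1)--(C4) and fix $p\in EP(f,C)$. Algorithm \ref{alg1} tests (C2) at one triple of points per iteration. One more triple is enough to remove the loss. Let $m_n$ be the midpoint of $x_n$ and $y_{n+1}$.

\begin{algorithm}\label{alg2}
Proceed as in Algorithm \ref{alg1}, but for $n\ge1$ set
\[
\lambda_{n+1}=\min\big\{\lambda_n,\ \Theta(x_n,y_n,x_{n+1}),\ \tfrac12\Theta(y_{n-1},x_n,m_{n-1})\big\}.
\]
\end{algorithm}

No additional subproblem has to be solved. The stepsizes stay above $\min\{\lambda_0,\mu/(4\gamma)\}$, and Lemma \ref{evi} remains valid. We shall follow the quantity
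\[
G_n=-2\lambda_nf(x_n,y_n)-\eps_n^2=\max_{y\in C}\{-2\lambda_nf(x_n,y)-d^2(x_n,y)\},
\]
which is a multiple of Mastroeni's regularized gap function \cite{Mas}. Taking $w=x_n$ in \eqref{prox} shows that $G_n\ge\eps_n^2$.

\begin{lemma}\label{gap}
Put $s=d(x_n,x_{n+1})$. For both algorithms,
\begin{align}
G_{n+1}&\le G_n-e_n^2-2d^2(x_{n+1},m_n)+4\lambda_n\Delta(y_n,x_{n+1},m_n),\label{g1}\\
G_{n+1}&\le2s\eps_{n+1}-\eps_{n+1}^2+2\lambda_0\gamma\,(e_n^2+\eps_{n+1}^2).\label{g2}
\end{align}
\end{lemma}

\begin{proof}
Since $f(x_{n+1},y_{n+1})\le0$ and $\lambda_{n+1}\le\lambda_n$, convexity gives
\begin{equation}\label{g0}
G_{n+1}+\eps_{n+1}^2\le-2\lambda_nf(x_{n+1},y_{n+1})\le2\lambda_nf(x_{n+1},x_n)-4\lambda_nf(x_{n+1},m_n).
\end{equation}
By (C1) and \eqref{opt1}, $2\lambda_nf(x_{n+1},x_n)\le G_n-e_n^2+s^2$. By \eqref{opt2}, for every $w\in C$,
\begin{equation}\label{g3}
2\lambda_nf(x_{n+1},w)\ge s^2+d^2(x_{n+1},w)-d^2(x_n,w)-2\lambda_n\Delta(y_n,x_{n+1},w).
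\end{equation}
Insert these two estimates, with $w=m_n$, into \eqref{g0}. This gives \eqref{g1}, because
\[
2d^2(x_n,m_n)=\tfrac12d^2(x_n,y_{n+1})\le s^2+\eps_{n+1}^2.
\]
For \eqref{g2}, use the first inequality of \eqref{g0} and take $w=y_{n+1}$ in \eqref{g3}. Then apply (C2) and $d(x_n,y_{n+1})\le s+\eps_{n+1}$.
\end{proof}

\begin{theorem}
Let $\mu\in(0,1)$.
\begin{enumerate}
\item[(i)] If $4\lambda_0\gamma\le1$, then Algorithm \ref{alg1} satisfies $\eps_n\le3d(x_0,p)/\sqrt n$ for all $n\ge1$.
\item[(ii)] For every $\lambda_0>0$, Algorithm \ref{alg2} satisfies $\eps_n=o(n^{-1/2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
By (C1), $f(y_n,p)\le0$ for all $n$.

(i) Here $\mu_n\le\frac12$, so Lemma \ref{evi} gives $\sum b_n\le2d^2(x_0,p)$. By \eqref{g1} and (C2), the sequence $\{G_n\}$ is nonincreasing. By \eqref{g2} and $s^2\le2b_n$, we have $G_{n+1}\le2s^2+e_n^2/2\le\frac92b_n$. Hence
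\[
n\eps_n^2\le nG_n\le\sum_{k=1}^nG_k\le9\,d^2(x_0,p).
\]

(ii) The stepsizes have a positive limit, so $\rho_n\to1$. Lemma \ref{evi} gives $\sum b_n<\infty$, and then \eqref{g2} gives $\sum G_n<\infty$. The new test ensures that
\[
4\lambda_n\Delta(y_n,x_{n+1},m_n)\le\mu\rho_n\rho_{n+1}\big(e_n^2+d^2(x_{n+1},m_n)\big).
\]
Since $\mu\rho_n\rho_{n+1}\le1$ for large $n$, \eqref{g1} shows that $\{G_n\}$ is eventually nonincreasing. Being summable, it is $o(1/n)$. The same is then true of $\eps_n^2$.
\end{proof}

\section{Concluding remarks}

For monotone problems, the worst-case rate of the explicit extragradient algorithm depends on both of its parameters. A small initial stepsize gives the exponent $\frac12$. With an arbitrary initial stepsize, the exponent is reduced by an amount of order $\mu$, and it tends to zero as $\mu\to1$. The loss comes from the stepsize test: the convergence estimates do not involve curvature, the examples are flat, and a second test removes it.

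We have not determined $\alpha(\mu)$ exactly. The constant $5000$ has not been optimized, and as $\mu\to1$ our bounds leave a gap between the orders $1-\mu$ and $\sqrt{1-\mu}$. Also, the examples are either infinite dimensional or of dimension growing with the number of iterations. We do not know whether $\eps_n=O(n^{-1/2})$ can fail for a single monotone problem on a finite-dimensional Hadamard manifold.

\end{document}
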